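# Fixed-Budget Change Point Identification with Limited Travel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the piecewise constant bandit problem, a learner uses $T$ noisy evaluations to locate the jump of a step function on $[0,1]$ to within $\eta$. Its error probability can decay like $\exp(-c\Delta^2T/\sigma^2)$ even when the jump size $\Delta$ is unknown. We ask how far the learner's sensor must travel for this to be possible. For every travel budget $D\ge1$ and every tolerance, we determine the optimal error exponent up to universal constants. There is a sharp transition at $D=2$. Above it, the exponent has the unconstrained order. At $D=2$, it loses a factor of order $\sqrt{\log(1/\eta)}$. Below it, the exponent is $(1+o(1))\,\eta\Delta^2/(4(2-D)\sigma^2)$ as $\eta\to0$, which is the order attained by a uniform grid. If the learner knows the jump size, or the midpoint of the two levels, the transition moves to $D=1$. We also determine the order of the exponent at each $D>1$ when the jump size is known up to a factor $\gamma$.

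## 1 Introduction

Many searches for a discontinuity use an instrument that has to be carried from one measurement to the next. Examples include surveys of the sea floor (Hayashi et al., 2019) and of oxygen-depleted regions in lakes (Lipor et al., 2017). A vessel can take only so many readings, and its fuel also limits the length of its route.

Lazzaro and Pike-Burke (2025a) gave the first non-asymptotic analysis of the limit on readings when the levels on both sides of the jump are unknown. Their algorithm Sequential Halving with Backtracking (SHB) fails with probability at most $\exp(-\Delta^2T/(600\sigma^2)+13\log(1/2\eta))$, simultaneously for all $\Delta$. It replaces the missing knowledge of the levels by measurements at both ends of the action space in every phase. It therefore crosses the space $\Omega(\log(1/\eta))$ times. Their variant without backtracking (SH) travels a bounded distance, but its guarantee loses a factor $\log(1/\eta)$ in the exponent.

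In this paper we ask how many crossings are needed. Write the best attainable error as $\exp(-\Delta^2T/(\sigma^2H^*)+o(T))$, and allow total travel $D$, starting from $0$. The table gives $H^*$ for fixed $D$ as $\eta\to0$.

| The learner is told | $D=1$ | $1<D<2$ | $D=2$ | $D>2$ |
|---|---|---|---|---|
| nothing | $\sim4/\eta$ | $\sim4(2-D)/\eta$ | $\Theta(\sqrt{\log(1/\eta)})$ | $\Theta(1)$ |
| $\Delta$, or the midpoint of the levels | $\Theta(\log(1/\eta))$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

The second crossing is needed for the following reason. Suppose the learner has seen a convincing jump. If the true jump is much larger and lies further on, then the learner is required to have a much smaller error probability, and at that level it cannot rule out that what it saw was noise. So it must continue to the far end. It must then either come back, or have measured finely on the way out.

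Our contributions are as follows. **(i)** We give an algorithm that respects any travel budget $D\ge1$ and needs no knowledge of the levels or the noise. With $D=3$ it matches the guarantee of SHB up to constants. With $D=2$ it improves the order of the exponent guaranteed by SH. **(ii)** We prove lower bounds that match its exponent uniformly in $D$ and $\eta$, with the exact leading constant when $D<2$. **(iii)** We solve the same problem when the jump size or the midpoint is known. This separates piecewise constant bandits from thresholding bandits, whose exponents have the same order when travel is free. **(iv)** We show that knowing $\Delta$ up to a factor $\gamma$ caps $H^*$ at order $1+\log\gamma$ for each $D>1$, and that this is tight.

## 2 Related Work

**Change Points Across the Action Space.** Hall and Molchanov (2003) and Lan et al. (2009) analyse multi-stage designs asymptotically. We use the fixed-budget model of Lazzaro and Pike-Burke (2025a). Later work treats several change points at fixed confidence (Lazzaro and Pike-Burke, 2025b; Graf and Thuot, 2026). These guarantees count samples and do not constrain movement.

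**Search with Travel Costs.** Hassin and Hotovely (1992) minimise the expected sum of query and travel costs in noiseless dichotomous search. The closest work to ours is by Lipor et al. (2017) and Kearns et al. (2023), who trade samples against distance when locating the jump of a step function. They compute expected distances under a uniform prior without noise, and give convergent algorithms with noise. In their models the two levels, or a threshold between them, are known. Section 5 shows that the transition at $D=2$ does not occur when the levels or their midpoint are known.

**Noisy Binary Search.** Our local search is a walk with backtracking on a tree of intervals, as in Feige et al. (1994), Karp and Kleinberg (2007), Cheshire et al. (2021) and SHB. We slow the walk down at coarse scales. Koren et al. (2017) use a similar principle for regret minimisation with movement costs. The square root in our upper bound comes from the balance used in jump search (Shneiderman, 1978).

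**Adaptation with a Fixed Budget.** In best arm identification, not knowing the difficulty of the instance can reduce the error exponent (Carpentier and Locatelli, 2016). Our criterion is a minimax normalised exponent of the kind studied by Komiyama et al. (2022). Our lower bounds pass through a game against a responder with a limited allowance of false answers, an idea that goes back to Berlekamp (1964). The new ingredient is the responder's strategy, which uses the unknown scale of the jump to force travel.

## 3 Problem Setting

In rounds $t=1,\dots,T$ the learner plays $x_t\in[0,1]$ and observes $y_t=f(x_t)+\epsilon_t$, where
$$f(x)=\mu_1\mathbb I\{x\le x^*\}+\mu_2\mathbb I\{x>x^*\},\qquad x^*\in[0,1),\qquad \Delta=|\mu_1-\mu_2|>0 .$$
The noise is i.i.d., centred and $\sigma^2$ sub-Gaussian. An environment $v$ specifies $f$ and the noise law. We call it Gaussian if the noise is $N(0,\sigma^2)$. Given $\eta\in(0,1/4)$, the learner returns $\hat x_T$ and fails on the event $F=\{|\hat x_T-x^*|\ge\eta\}$.

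The learner starts at $x_0=0$. Let $\Pi_D$ be the set of policies, possibly randomised, that satisfy
$$\sum_{t=1}^T|x_t-x_{t-1}|\le D$$
whatever they observe. We assume $D\ge1$, so that every action can be reached. A policy that finishes early repeats its last action.

Fix $\sigma>0$. We call $H>0$ *achievable* on a class of environments if there are policies $\pi_T\in\Pi_D$ such that every $v$ in the class satisfies
$$\limsup_{T\to\infty}\frac1T\log\mathbb P_{\pi_T,v}(F)\le-\frac{\Delta_v^2}{\sigma^2H}.$$
Let $H^*(D,\eta)$ be the infimum of the values achievable on the class of all environments. Define $H^*_\gamma(D,\eta)$ likewise for the class with $\Delta\in[\Delta_0,\gamma\Delta_0]$. Our bounds on $H^*_\gamma$ do not depend on $\Delta_0$.

Our algorithms do not use $\sigma$, while our lower bounds allow it to be known. We write $\hat\mu(x)$ for the average of a block of fresh observations at $x$. The symbols $C$ and $\asymp$ refer to universal constants. Finally, put
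$$p=(2-D)_+,\qquad L=\log\Big(1+\frac1{\eta+(D-2)_+}\Big),\qquad h(D,\eta)=1+\frac p\eta+\sqrt L .$$

## 4 Unknown Jump Size

We first need to search an interval while travelling only a constant multiple of its length. Paced Search (PS) does this by spending more samples on a phase when the phase involves a longer move. Let $n=\lceil\log_2(1/\eta)\rceil$, and give a phase at depth $j$ the weight $\omega_j=2^{-j}+1/n$.

> **Algorithm 1: Paced Search, PS$(a,b,s)$**, started from $a$ or $b$.
>
> 1. Play $a$ and $b$, each $s$ times. Label every later empirical mean *left* if it is strictly closer to this $\hat\mu(a)$ than to this $\hat\mu(b)$, and *right* otherwise.
> 2. Start at the root $[a,b)$ of the infinite tree of half-open dyadic subintervals. Repeat the following phase until the total weight of the phases is at least $6$.
>    - At a node of depth $j$, play its left end, midpoint and right end, each $\lceil s\omega_j\rceil$ times.
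>    - If the left end is labelled right, or the right end is labelled left, move to the parent. At the root, stay.
>    - Otherwise move to the left child if the midpoint is labelled right, and to the right child if it is labelled left.
> 3. Return the midpoint of the current node.

**Lemma 1.** *For an integer $s\ge n$, PS uses at most $44s$ samples. It travels at most $30(b-a)$, including a final move to $b$. If $x^*\in[a,b)$, it fails with probability at most $\eta^{-27}\exp(-s\Delta^2/(32\sigma^2))$.*

Our main algorithm goes out to $1$ and then turns round. On returning to a point $x$, it has distance $u(x)=x+D-2$ left. Points below $p$ cannot be revisited, so it measures them finely on the way out. At a point $x>p$, it can afford PS on an interval of length $u(x)/30$. This suggests the grid
$$z_0=\min\{1,p+\eta\},\qquad z_{i+1}=\min\{1,\ z_i+u(z_i)/30\},$$
which stops at the first index $M$ with $z_M=1$. The outward pass examines about $\sqrt M$ of these points, and the return pass examines about $\sqrt M$ more. Set
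$$K=\Big\lfloor\frac{z_0}{2\eta}\Big\rfloor+1,\quad r=\lfloor\sqrt M\rfloor+1,\quad S=K+2r,\quad m=\lceil\sqrt S\rceil,\quad B=S+2m+176,\quad \tau=\Big\lfloor\frac TB\Big\rfloor .$$

> **Algorithm 2: Out and Back (OB).**
>
> 1. Visit, in increasing order, the stations $\{iz_0/K:0\le i\le K\}\cup\{z_{ir}:0<ir<M\}\cup\{1\}$. Play $0$ and $1$ each $m\tau$ times, and every other station $\tau$ times.
> 2. Label $0$ left and $1$ right. Label any other station $x$ left if $\hat\mu(x)$ is strictly closer to $\hat\mu(0)$ than to $\hat\mu(1)$, and right otherwise.
> 3. Let $b$ be the first station labelled right, and $a$ the station before it. If $b\le z_0$, return $(a+b)/2$.
> 4. Otherwise $a=z_i$ and $b=z_j$ with $j-i\le r$. Play $z_{j-1},\dots,z_{i+1}$ in turn, each $\tau$ times, and label them as in step 2. Stop at the first point $z_k$ labelled left. If there is none, take $k=i$.
> 5. Starting from $z_k$, run PS$(z_k,z_{k+1},4\tau)$ and return its estimate.

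### 4.1 Upper Bound

**Theorem 1.** *OB belongs to $\Pi_D$. The number $H=8B(1+\frac1{2m})$ satisfies*
$$H\le\frac{4p}{\eta}+C\Big(1+\sqrt{p/\eta}+\sqrt L\Big).$$
*In every environment, for $T\ge H\log(1/\eta)$,*
$$\mathbb P(F)\le\exp\Big(-\frac{\Delta^2}{\sigma^2}\Big(\frac TH-1\Big)+28\log(1/\eta)\Big).\tag{1}$$

*Proof sketch.* The grid is chosen so that step 5 is always affordable. If all labels are correct, then either step 3 succeeds or PS receives an interval containing $x^*$. The extra samples at $0$ and $1$ make each label almost as reliable as it would be with known levels. Appendix A gives the details. ∎

### 4.2 Lower Bound

**Theorem 2.** *Let $\Delta_0>0$, and let $1\le N\le T$ be an integer. Suppose that $N=1$, or that one of the following holds:*
$$\text{(a)}\ \ 3(N+7)\eta\le2-D,\qquad\qquad\text{(b)}\ \ 10\cdot36^{N^2}\big(\eta+(D-2)_+\big)\le1 .$$
*Then for every $\pi\in\Pi_D$ there is a Gaussian environment with $\Delta\in[\Delta_0,2^{N-1}\Delta_0]$ in which*
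$$\mathbb P(F)\ge\Big(\frac{\eta}{4N}\Big)^2\exp\Big(-\frac{6\Delta^2T}{\sigma^2N}\Big).$$

*Proof sketch.* A responder shows the learner a jump whose position is ambiguous within a cell of width $2\eta$. Once the learner has spent about $T/N$ samples in that cell, the responder replaces the jump by a larger one, just beyond the region explored so far. On the new scale, the earlier observations look almost flat. To resolve the new cell, the learner must retrace almost all the ground it covers beyond that cell. The budget allows fewer than $N$ replacements, so resolving every cell takes travel at least $2-O(N\eta)$. This gives (a).

For (b), the responder monitors windows whose widths grow geometrically. Either the learner pays for many windows on the way out, or it faces many scales within one window on the way back. Appendix B gives the full proof. ∎

The construction for (a) is sharp when the successive jumps grow quickly. This yields our main result.

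**Theorem 3.** *Uniformly over $D\ge1$ and $\eta\in(0,1/4)$,*
$$H^*(D,\eta)\asymp1+\frac{(2-D)_+}{\eta}+\sqrt{\log\Big(1+\frac1{\eta+(D-2)_+}\Big)} .$$
*Moreover, for $1\le D<2$,*
$$\frac{4(2-D)}\eta-64\ \le\ H^*(D,\eta)\ \le\ \frac{4(2-D)}\eta+\frac{C}{\sqrt\eta}.\tag{2}$$
*The lower bound in (2) holds even if the learner may choose its starting point.*

For fixed $D<2$, it is therefore asymptotically optimal to spend almost the whole budget on a uniform grid over $[0,2-D]$. When $x_0=0$, the environments used in the proof can all be taken to have $\mu_1=0<\mu_2\le1$. Knowing the initial level, the direction of the jump and a bound on the means does not remove the transition.

## 5 Known Jump Size

Now suppose that the learner is told $\Delta$, or is told $\theta=(\mu_1+\mu_2)/2$ as in thresholding bandits. It can then stop at the first jump it sees.

The One Way (OW) policy uses the stations $z_0=0$ and $z_{i+1}=\min\{1-\eta,\ z_i+(D-z_i)/31\}$, up to the first index $M$ with $z_M=1-\eta$. It plays them in order, each $\tau=\lfloor T/(M+45)\rfloor$ times.

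If $\Delta$ is known, OW flags $[z_i,z_{i+1}]$ when the two empirical means differ by at least $\Delta/2$. If $\theta$ is known, it flags the interval when they lie on opposite sides of $\theta$. At the first flag it runs PS$(z_i,z_{i+1},\tau)$ and returns the result. If nothing is flagged, it returns $1-\eta/2$.

### 5.1 Upper Bound

Let $L_1=\log(1+1/(\eta+D-1))$.

**Theorem 4.** *OW belongs to $\Pi_D$. For $H=32(M+45)\le C(1+L_1)$ and $T\ge H\log(1/\eta)$, it satisfies (1).*

### 5.2 Lower Bound

**Theorem 5.** *Fix $\Delta>0$ and an integer $1\le N\le T$ with $3^N(D-1+4\eta)\le D$. For every $\pi\in\Pi_D$, some Gaussian environment with $\mu_1=0$ and $\mu_2=\Delta$ has*
$$\mathbb P(F)\ge(2N+2)^{-2}\exp\Big(-\frac{2\Delta^2T}{\sigma^2N}\Big).$$
*Whether the learner is told $\Delta$, $\theta$ or both levels, the infimum of the achievable values of $H$ is of order $1+L_1$.*

Both theorems are proved in Appendix C. With this side information, any fixed $D>1$ gives the unconstrained order of the exponent.

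## 6 Jump Size in a Known Range

Suppose that $\Delta\in[\Delta_0,\gamma\Delta_0]$ and $D>1$. The learner can now investigate suspected jumps as it passes them, because only logarithmically many scales can occur.

Let $J=1+\lfloor\log_2\gamma\rfloor$, $M=\lceil30J/(D-1)\rceil$ and $\tau=\lfloor T/(M+1+44J)\rfloor$. The Scan and Search (SS) policy plays $0,1/M,\dots,1$ in order, each $\tau$ times. It keeps a bar $\beta$, initially $\Delta_0/2$.

After station $i/M$ with $i\geq1$, SS computes $d_i=|\hat\mu(i/M)-\hat\mu((i-1)/M)|$. If $d_i\ge\beta$ and fewer than $J$ searches have been run, it runs PS$((i-1)/M,i/M,\tau)$ and doubles $\beta$. At the end it returns the estimate from the searched interval with the largest $d_i$, or $1/2$ if it ran no search.

**Theorem 6.** *SS belongs to $\Pi_D$. With $H=128(M+1+44J)$ and $T\ge H\log(1/\eta)$,*
$$\mathbb P(F)\le(H+\eta^{-27})\exp\Big(-\frac{\Delta^2}{\sigma^2}\Big(\frac TH-1\Big)\Big).$$
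*Furthermore, for all $D>1$, $\gamma\ge1$ and $\eta\in(0,1/4)$,*
$$\frac1C\min\{h(D,\eta),\,1+\log\gamma\}\ \le\ H^*_\gamma(D,\eta)\ \le\ \frac{CD}{D-1}\min\{h(D,\eta),\,1+\log\gamma\}.$$

The proof is in Appendix D. For fixed $D\in(1,2)$, the loss grows linearly in the number of possible scales of the jump until it reaches that of a uniform grid. The full $1/\eta$ loss thus requires an exponentially wide range of jump sizes. For any fixed $D>2$, the loss is bounded regardless of the range.

## 7 Discussion

A learner that knows the scale of the jump needs just over one crossing to attain the unconstrained order of the error exponent. A learner that does not know it needs just over two. The extra crossing is the cost of a guarantee that improves with the true $\Delta$, as the guarantee of SHB does.

Our upper and lower bounds match in the exponent but not in their prefactors, so they do not characterise small budgets. We have not found the leading constant at $D=2$, or the joint dependence on $\gamma$ and $D$ as $D\downarrow1$. The numerical constants in the algorithms were chosen to keep the proofs short, and we report no experiments. Finally, the lower bounds rely on the travel limit being a hard one. A limit on expected travel is a different problem.

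# Appendix

## A Proofs for the Unknown Jump Upper Bound

### A.1 Proof of Lemma 1

Each weight lies in $(1/n,2]$. Hence there are at most $6n$ phases, of total weight less than $8$. The number of samples is at most $2s+3(8s+6n)\le44s$.

Measure distance in units of $b-a$. Step 1 and the move to $a$ cost at most $2$. A phase at depth $j$, followed by the move to the left end of the next node, costs at most $3\cdot2^{-j}\le3\omega_j$. A final move to $b$ costs at most $1$. The total is at most $27$.

Now let $x^*\in[a,b)$ and $\lambda=s\Delta^2/(32\sigma^2)$. Call an empirical mean *accurate* if its error is less than $\Delta/4$. Both means in step 1 are accurate except with probability at most $4e^{-\lambda}$. When they are, every later accurate mean is labelled correctly.

Call a phase *bad* if one of its three means is inaccurate. Given the past, a phase at depth $j$ is bad with probability at most $6e^{-\lambda\omega_j}$. The conditional expectation of $\exp(\lambda\omega_j\mathbb I\{\text{bad}\})$ is therefore at most $7$. If $W$ is the total weight of bad phases, it follows that
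$$\mathbb P(W\ge1)\le7^{6n}e^{-\lambda}.$$

Suppose that step 1 is accurate and $W<1$. Give the edge from a node at depth $j$ to a child the value $+\omega_j$ if the child contains $x^*$, and $-\omega_j$ otherwise. Define the potential of a node as the sum of the values along its path from the root.

A phase that is not bad either descends to a child containing $x^*$, or ascends from a node not containing $x^*$. At depth $j$ it raises the potential by at least $\omega_j$. A bad phase lowers it by at most $2\omega_j$, since $\omega_{j-1}\le2\omega_j$. The final potential is thus at least
$$6-3W>3>\sum_{j<n}\omega_j .$$
The positive edges form an initial segment of the path. Hence the final node lies in the depth-$n$ interval containing $x^*$. That interval is half-open and has length at most $\eta$, so PS succeeds.

Finally, $4+7^{6n}\le2^{18n}\le(2/\eta)^{18}\le\eta^{-27}$. ∎

Since the noise is i.i.d., Lemma 1 also holds conditionally on the past when PS is called inside another policy.

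### A.2 Proof of Theorem 1

**Budgets.** Apart from $0$ and $1$, OB plays at most $K+r$ stations on the way out and at most $r$ on the way back. It uses at most $(S+2m+176)\tau\le T$ samples. The condition on $T$ gives $\tau\ge\lfloor8\log(1/\eta)\rfloor\ge n$, so Lemma 1 applies.

If OB stops in step 3, it travels distance $1$. Otherwise it travels at most
$$1+(1-z_k)+30(z_{k+1}-z_k)\le2-z_k+u(z_k)=D .$$

**Size of $H$.** If $M\ge1$, then $u(z_0)=\eta+(D-2)_+$ and
$$(31/30)^{M-1}u(z_0)=u(z_{M-1})\le u(z_0)+1 .$$
Thus $M\le1+31L$, and $S\le p/(2\eta)+C(1+\sqrt L)$. The claimed bound follows from $H\le8S+C\sqrt S$.

**Failure probability.** By symmetry, assume $\mu_1<\mu_2$. Put
$$\varepsilon=\exp\Big(-\frac{\tau\Delta^2}{8\sigma^2(1+\frac1{2m})}\Big).$$
First, $\mathbb P(\hat\mu(1)\le\hat\mu(0))\le\exp(-m\tau\Delta^2/(4\sigma^2))\le\varepsilon$.

The $i$-th interior station visited, if there is one, occupies a block of rounds fixed in advance. Let $\zeta_i$ be the average noise in that block, minus half the sum of the average noises at $0$ and $1$. This variable is $\sigma^2(1+\frac1{2m})/\tau$ sub-Gaussian, so $\mathbb P(|\zeta_i|\ge\Delta/2)\le2\varepsilon$. If $\hat\mu(1)>\hat\mu(0)$ and $|\zeta_i|<\Delta/2$, the station is labelled correctly.

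When all labels are correct, $x^*\in[a,b)$. If OB stops in step 3, then $b-a=z_0/K<2\eta$ and the midpoint succeeds. Otherwise $x^*\in[z_k,z_{k+1})$, and PS fails with conditional probability at most $\eta^{-27}\varepsilon$. Therefore
$$\mathbb P(F)\le(2S+1+\eta^{-27})\varepsilon\le\eta^{-28}\varepsilon ,$$
where the last step uses $K\le1+1/(2\eta)$ and $M\le1+31/\eta$. Since $\varepsilon=\exp(-\Delta^2\tau B/(\sigma^2H))$ and $\tau B\ge T-H$, this proves (1). ∎

## B Proofs for the Unknown Jump Lower Bound

Throughout, $w=2\eta$. An action sequence is *feasible* if it travels at most $D$.

### B.1 Reduction to a Deterministic Game

A *response rule* specifies a real number $g_t$ as a measurable function of the actions up to and including round $t$. The *cost* of an environment $v$ on an action sequence is
$$\Delta_v^{-2}\sum_{t=1}^T\big(g_t-f_v(x_t)\big)^2 .$$
Let $\mathcal G$ be a finite set of Gaussian environments. A rule is *$A$-confusing* for $\mathcal G$ if, on every feasible sequence, two members of $\mathcal G$ with change points $w$ apart both have cost at most $A$.

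**Lemma 2.** *If an $A$-confusing rule exists, then for every $\pi\in\Pi_D$ some $v\in\mathcal G$ satisfies*
$$\mathbb P_{\pi,v}(F)\ge\exp\Big(-\Big(\sqrt{\tfrac{A\Delta_v^2}{2\sigma^2}}+\sqrt{\log|\mathcal G|}\Big)^2\Big)\ge|\mathcal G|^{-2}e^{-A\Delta_v^2/\sigma^2}.$$
*If such rules exist for all large $T$, with $\mathcal G$ fixed and $A/T\to a>0$, then no $H<2/a$ is achievable on a class containing $\mathcal G$.*

*Proof.* Let $\mathbb Q$ be the law of the interaction when $y_t=g_t+\sigma\xi_t$, with independent standard normal $\xi_t$. Let $E_v$ be the event that $v$ has cost at most $A$ and $|\hat x_T-x_v^*|\ge\eta$. No estimate succeeds for two change points that are $w$ apart, so these events cover the sample space. Choose $v$ such that $E=E_v$ has $\mathbb Q(E)\ge1/|\mathcal G|$.

Put $d_t=(g_t-f_v(x_t))/\sigma$, $Z=\sum_td_t\xi_t$ and $V=\sum_td_t^2$. Then $d\mathbb P_{\pi,v}/d\mathbb Q=e^{-Z-V/2}$, and on $E$ we have $V\le V_0:=A\Delta_v^2/\sigma^2$.

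Each $d_t$ is determined before $\xi_t$ is drawn, so $\mathbb E_{\mathbb Q}e^{\lambda Z-\lambda^2V/2}=1$ for every $\lambda>0$. Jensen's inequality conditional on $E$ gives
$$\lambda\,\mathbb E_{\mathbb Q}[Z\mid E]-\lambda^2V_0/2\le\log|\mathcal G| .$$
Optimising over $\lambda$ yields $\mathbb E_{\mathbb Q}[Z\mid E]\le\sqrt{2V_0\log|\mathcal G|}$. A second application of Jensen's inequality gives
$$\mathbb P_{\pi,v}(E)\ge|\mathcal G|^{-1}\exp\Big(-\sqrt{2V_0\log|\mathcal G|}-V_0/2\Big).$$
This is the first bound. The second follows from $(x+y)^2\le2x^2+2y^2$. For the last claim, some member of $\mathcal G$ satisfies the first bound for infinitely many $T$. ∎

Responding with the average of $\Delta\mathbb I\{x>0\}$ and $\Delta\mathbb I\{x>w\}$ is $T/4$-confusing for these two environments. We call this the *two-point rule*. It shows that no $H<8$ is achievable, even with known levels.

### B.2 Rules with Growing Jumps

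Fix integers $N\ge1$ and $q\ge2$. In this appendix, let $\tau=\lfloor T/N\rfloor+1$, so that $N\tau>T$.

Let $\mathcal G_q$ consist of the Gaussian environments that have one level equal to $0$, the other in $\{\Delta_0q^j:0\le j<N\}$, and a change point that is a multiple of $w/q$. Then $|\mathcal G_q|\le2Nq/\eta$.

Our rules divide time into epochs. Epoch $i$ starts after round $s_i$, with $s_1=0$. It has a *cell* $(a_i,a_i+w]$, a *window* containing the cell, and the *height*
$$\Delta_i=\Delta_0\,q^{\lfloor s_i/\tau\rfloor}.$$
It also has two *candidate* mean functions, of one of the following types.

- A *right-facing* epoch has candidates $\Delta_i\mathbb I\{x>a_i\}$ and $\Delta_i\mathbb I\{x>a_i+w\}$. All earlier actions must be at most $a_i$.
- A *left-facing* epoch has candidates $\Delta_i\mathbb I\{x\le a_i\}$ and $\Delta_i\mathbb I\{x\le a_i+w\}$. All earlier actions must exceed $a_i+w$.

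In both cases the candidates vanish at all earlier actions. During the epoch, $g_t$ is the average of the candidates at $x_t$.

An epoch ends with its $\tau$-th action in its window. The next epoch then starts, even if no rounds remain. Since $N\tau>T$, there are at most $N$ epochs, and all heights are among those allowed in $\mathcal G_q$.

**Lemma 3.** *Let $k$ be the last epoch. Then $\sum_{t\le s_k}g_t^2\le4\tau\Delta_k^2/q^2$. If fewer than $\tau$ actions fall in its cell, both of its candidates have cost at most $\frac\tau4(1+16/q^2)$.*

*Proof.* A completed epoch lasts at least $\tau$ rounds, so the integers $j_i=\lfloor s_i/\tau\rfloor$ are strictly increasing. An epoch $i<k$ lasts at most $s_k-s_i<(j_k-j_i+1)\tau$ rounds, and its responses lie in $[0,\Delta_i]$. Hence
$$\sum_{t\le s_k}g_t^2\le\tau\Delta_k^2\sum_{d\ge1}(d+1)q^{-2d}\le\frac{28}{9}\cdot\frac{\tau\Delta_k^2}{q^2}.$$
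During epoch $k$, each candidate differs from the response by $\Delta_k/2$ in the cell and agrees with it elsewhere. ∎

### B.3 Fewer than Two Crossings

**Lemma 4.** *Suppose that $(N+7)(1+1/q)w\le2-D$. For any starting point, there is a $\frac\tau4(1+16/q^2)$-confusing rule for $\mathcal G_q$.*

*Proof.* Take each window equal to its cell. Put $w'=(1+1/q)w$, and let $[l_i,r_i]$ be the smallest interval containing $x_0,\dots,x_{s_i}$. Choose the cell as follows.

- If $r_i\le1-2w$, face right, and let $a_i$ be the least multiple of $w/q$ that is at least $r_i$.
- Otherwise, if $l_i\ge2w$, face left, and let $a_i+w$ be the greatest multiple of $w/q$ that is less than $l_i$.

In either case both candidates belong to $\mathcal G_q$, and every point of the cell is within $w'$ of $[l_i,r_i]$.

We show that one of these choices is always available. A completed epoch $i$ starts in $[l_i,r_i]$ and ends within $w'$ of it. Append a move of length at most $w'$ that returns to this interval. The resulting path traverses each of $[l_{i+1},l_i]$ and $[r_i,r_{i+1}]$ twice. The travel during the epoch is therefore at least
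$$2\big[(r_{i+1}-l_{i+1})-(r_i-l_i)\big]-w' .$$
If neither choice were available at the start of some epoch $k\le N$, we would have $r_k-l_k>1-4w$. Summing over the completed epochs would give
$$D>2-8w-(N-1)w'\ge2-(N+7)w'\ge D,$$
a contradiction.

The rule is thus defined on every feasible sequence. Its last epoch has fewer than $\tau$ actions in its cell, so Lemma 3 applies. ∎

### B.4 About Two Crossings

**Lemma 5.** *Under condition (b) of Theorem 2, there is a $3\tau$-confusing rule for $\mathcal G_2$.*

*Proof.* Let $\kappa$ be the least multiple of $w$ that is at least $(D-2)_++4w$. Put
$$\bar u(x)=x+\kappa,\qquad\Lambda=3^{N+1}.$$
We have $\kappa\le10(\eta+(D-2)_+)$ and $4\Lambda\le36^N$. Condition (b) therefore gives $(4\Lambda)^N\kappa\le1$.

**The rule.** Take $q=2$, and let every epoch face right. Let $a_i$ be the least multiple of $w$ that is at least $\max\{x_0,\dots,x_{s_i}\}$. The window is $(a_i,b_i]$, where a *wide* epoch has $\bar u(b_i)=\Lambda\bar u(a_i)$ and a *narrow* epoch has $b_i=a_i+w$.

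Epoch $1$ is wide. Epoch $i+1$ is wide exactly when epoch $i$ is wide and $\bar u(a_{i+1})\le4\bar u(b_i)$.

Let $t^\circ$ be the first round with $x_t>1-2w$. We modify the construction so that the epoch containing $t^\circ$ never ends. Case 2 below makes one further modification, after round $t^\circ$.

Every epoch is set up before the learner passes $1-2w$, so $a_i+w<1$. Every wide epoch has $\bar u(b_i)\le(4\Lambda)^i\kappa/4\le1/4$.

Let $k$ be the last epoch. If $t^\circ$ does not exist, Lemma 3 gives cost at most $5\tau/4$ for both candidates. Assume from now on that $t^\circ$ exists. Fewer than $\tau$ actions before $t^\circ$ lie in $(a_k,b_k]$.

Let $\ell$ be the total leftward travel up to round $t^\circ$. The distance travelled by then is $x_{t^\circ}+2\ell$. For $t^\circ\le t\le t'$, feasibility gives
$$x_{t^\circ}+2\ell+(x_{t^\circ}-x_t)+(x_{t'}-x_t)\le D .$$
Since $x_{t^\circ}>1-2w$, it follows that
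$$2\ell+(x_{t'}-x_t)<\bar u(x_t).\tag{3}$$

**Case 1: epoch $k$ is narrow.** We show that the learner cannot return to the cell.

A completed epoch $j$ contains an action greater than $a_j$. The running maximum at its end is therefore attained within that epoch, and it exceeds $a_{j+1}-w$. The epoch ends at a point at most $b_j$, so it includes leftward travel of at least $a_{j+1}-w-b_j$.

Let $i$ be the last wide epoch. Then $\bar u(a_k)\ge\bar u(a_{i+1})>4\bar u(b_i)$. Summing over $j=i,\dots,k-1$ gives
$$\ell\ge a_k-b_i-2Nw\ge\tfrac34\bar u(a_k)-2Nw .$$
Also $\bar u(a_k)>4\Lambda\kappa\ge16\Lambda w\ge(8N+2)w$. Together these imply $2\ell\ge\bar u(a_k)+w$.

By (3) with $t'=t$, every action from round $t^\circ$ onwards exceeds $a_k+w$. The cell therefore receives fewer than $\tau$ actions, and Lemma 3 applies.

**Case 2: epoch $k$ is wide.** Define $c_0>\dots>c_N$ by $\bar u(c_j)=3^{-j}\bar u(b_k)$. These points are multiples of $w$, and $c_N\ge a_k+w$. For $1\le j\le N$, let $t_j$ be the first round $t\ge t^\circ$ with $x_t\le c_j$.

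The rule *switches* at the earliest $t_j$ for which fewer than $2\tau$ actions before $t_j$ lie in $(a_k,c_{j-1}]$. From that round onwards it responds with $0$. This decision uses only actions already chosen.

Suppose that it switches at $t_j$. By (3), every $t'\ge t_j$ satisfies
$$\bar u(x_{t'})<2\bar u(c_j)\le\bar u(c_{j-1})-w .$$
Consider the mean functions $\Delta_k\mathbb I\{x>c_{j-1}-w\}$ and $\Delta_k\mathbb I\{x>c_{j-1}\}$. Both belong to $\mathcal G_2$, and we bound their costs over three periods.

- They vanish at all actions before epoch $k$. By the first claim of Lemma 3, these rounds cost at most $\tau$.
- In epoch $k$ before $t_j$, they differ from the response only on $(a_k,c_{j-1}]$, and by at most $\Delta_k$. These rounds cost at most $2\tau$.
- From $t_j$ onwards, both functions and the response are $0$.

Each total cost is at most $3\tau$.

Suppose instead that the rule never switches. We claim that $t_N$ does not exist. If it did, then every $t_j$ would exist, and at least $2\tau$ actions before $t_j$ would lie in $(a_k,c_{j-1}]$. Fewer than $\tau$ of these precede $t^\circ$, and the rest lie in $(c_j,c_{j-1}]$. These $N$ intervals are disjoint, so we would have $T\ge N\tau$, a contradiction.

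Hence no action from $t^\circ$ onwards lies in the cell, and Lemma 3 applies again. ∎

### B.5 Proofs of Theorems 2 and 3

For Theorem 2, use the two-point rule if $N=1$, Lemma 4 with $q=2$ under (a), and Lemma 5 under (b). Each gives a $3\tau$-confusing rule for $\mathcal G_2$. Since $3\tau\le6T/N$ and $|\mathcal G_2|\le4N/\eta$, Lemma 2 proves the theorem.

Let $N^*$ be the largest integer that equals $1$ or satisfies (a) or (b). Solving these conditions gives $N^*\ge h(D,\eta)/C$. Both conditions persist when $N$ decreases. The last claim of Lemma 2 therefore gives
$$H^*(D,\eta)\ge\tfrac23N^*,\qquad H^*_\gamma(D,\eta)\ge\tfrac23\min\{N^*,\,1+\lfloor\log_2\gamma\rfloor\}.\tag{4}$$
With Theorem 1, this proves the first claim of Theorem 3. Theorem 1 also gives the upper bound in (2).

For the lower bound in (2), let $N=\lceil(2-D)/w\rceil-8$. If $N<1$, the bound is trivial. Otherwise $(N+7)w<2-D$, so Lemma 4 applies for all large $q$ and any starting point. Lemma 2 gives $H^*\ge8N/(1+16/q^2)$. Letting $q\to\infty$, we obtain
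$$H^*\ge8N\ge\frac{4(2-D)}\eta-64 .\qquad∎$$

## C Proofs for a Known Jump Size

### C.1 Proof of Theorem 4

OW uses at most $(M+1+44)\tau\le T$ samples, and the condition on $T$ ensures $\tau\ge n$. If nothing is flagged, it travels less than $1$. If $[z_i,z_{i+1}]$ is flagged, it travels at most $z_i+31(z_{i+1}-z_i)\le D$.

Since $D(30/31)^{M-1}=D-z_{M-1}>D-1+\eta$, we have $M\le1+31L_1$.

Suppose that every station mean has error less than $\Delta/4$. Then either test flags an interval $[z_i,z_{i+1}]$ exactly when $x^*\in[z_i,z_{i+1})$. If there is no flag, then $x^*\ge1-\eta$ and the default estimate succeeds. Lemma 1 and a union bound give
$$\mathbb P(F)\le\big(2(M+1)+\eta^{-27}\big)e^{-\tau\Delta^2/(32\sigma^2)}.$$
The prefactor is at most $\eta^{-28}$ and $\tau/32\ge T/H-1$, which proves (1). ∎

### C.2 Proof of Theorem 5

Let $\tau=\lfloor T/N\rfloor+1$ and $w=2\eta$. Define $c_j$ by $D-c_j=3^{N-j}(D-1+2w)$. By hypothesis,
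$$0\le c_0<\dots<c_N=1-2w .$$
Let $\mathcal G$ contain the Gaussian environments with $\mu_1=0$, $\mu_2=\Delta$ and change point $c_j$ or $c_j+w$, for $0\le j\le N$.

For $1\le j\le N$, let $t_j$ be the first round with $x_t>c_j$. The rule initially responds with $0$. It switches at the earliest $t_j$ for which fewer than $\tau$ earlier actions exceed $c_{j-1}$, and responds with $\Delta$ from that round onwards.

For $t\le t'$, feasibility gives $x_t+(x_t-x_{t'})\le D$, that is, $D-x_{t'}\le2(D-x_t)$. If the rule switches at $t_j$, all actions from then on therefore exceed $c_{j-1}+w$. The environments with change points $c_{j-1}$ and $c_{j-1}+w$ then have cost at most $\tau$.

If the rule never switches, $t_N$ does not exist. Otherwise each of the $N$ disjoint intervals $(c_{j-1},c_j]$ would contain at least $\tau$ actions, although $N\tau>T$. The environments with change points $c_N$ and $c_N+w$ then have cost $0$.

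The rule is $\tau$-confusing and $\tau\le2T/N$, so Lemma 2 gives the stated bound. It also shows that no $H<2N$ is achievable. Taking the largest admissible $N$, or using the two-point rule if there is none, gives a lower bound of order $1+L_1$. A translation of the levels makes their midpoint any prescribed $\theta$. Theorem 4 supplies the matching upper bound. ∎

## D Proof of Theorem 6

SS uses at most $(M+1+44J)\tau\le T$ samples and travels at most $1+30J/M\le D$. The condition on $T$ ensures $\tau\ge n$.

Except with probability at most $2(M+1)e^{-\tau\Delta^2/(128\sigma^2)}$, every station mean has error less than $\Delta/8$. On this event, the interval $[(i-1)/M,i/M)$ containing $x^*$ has $d_i>3\Delta/4$, and every other interval has $d_i<\Delta/4$.

Initially $\beta\le\Delta/2$. A search of a wrong interval requires $\beta<\Delta/4$, so doubling preserves the inequality $\beta\le\Delta/2$. When SS reaches the correct interval, it has therefore run at most $\lfloor\log_2(\Delta/\Delta_0)\rfloor\le J-1$ searches, and that interval clears the bar. SS searches it and selects its estimate at the end.

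By Lemma 1, the probability that a search of the correct interval is run and fails is at most $\eta^{-27}e^{-\tau\Delta^2/(32\sigma^2)}$. Adding the two probabilities and using $\tau/128\ge T/H-1$ proves the first claim.

Finally, $H\le CJD/(D-1)$. Using the better of SS and OB gives the upper bound on $H^*_\gamma$, and (4) gives the lower bound. ∎
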